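# An Exact Convergence Condition for a Bearing-based Simultaneous Localization and Affine Formation Tracking Scheme for Fixed-wing UAVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the bearing-based simultaneous localization and affine formation tracking (SLAFT) scheme of Li, Sun, Chen, Wang and Shen converges. Their theorem assumes that the unknown closed-loop trajectory is collision-free and persistently exciting. We remove both hypotheses for affinely localizable targets whose edge lengths stay between two positive constants. As in their scheme, the leaders follow the target and each follower knows its desired acceleration. We prove that the nonlinear closed loop converges from every initial state if and only if a linear system built from the desired bearings is asymptotically stable. This condition is independent of the gains and strictly weaker than persistent excitation. Solutions are continued through singular states, which almost every initial state never reaches. For maneuvers whose linear part is bounded with bounded inverse, the condition holds automatically if the nominal formation is generic. If the nominal formation is not bearing localizable but satisfies a nondegeneracy condition, it reduces to the divergence of one explicit integral. For persistently exciting targets, the worst-case time to reduce an error from $R\ge1$ to $\varepsilon\le1/2$ has exact order $R^2+\ln(1/\varepsilon)$.

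## 1. Introduction

A camera gives an unmanned aerial vehicle (UAV) the direction to a neighbor, but not the range. Formation control from such bearings is therefore useful when satellite positioning is unavailable. For a static network with anchors, bearings determine all positions exactly when the follower block of the bearing Laplacian is nonsingular, and a distributed gradient observer then recovers them [2].

When bearings vary in time, nonsingularity can be relaxed to persistent excitation (PE). Tang et al. stabilized formations whose desired bearings are PE [4]. Observer-based designs under PE hypotheses followed for first-order [5] and second-order vehicles [6]. Recently, Bouazza et al. obtained prescribed rates on acyclic graphs, assuming a PE target and no collisions [7]. Other designs keep the vehicles away from unlocalizable configurations, by adding perturbations in the angle-based setting [8, 9] or barrier terms for rigid planar targets [10].

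Affine formation control lets a team rotate, scale and shear [3]. Li et al. [1] combined it with the bearing observer in a SLAFT scheme for fixed-wing UAVs. Their main theorem gives exponential convergence along a trajectory, provided that no neighbors collide and that the bearing Laplacian of that same trajectory is PE. Both hypotheses concern the solution rather than the design data. For localizable targets they also propose a second scheme with a discontinuous perturbation, whose convergence is stated without proof.

This leaves open which targets the original scheme can track. Linear gradient flows may converge without PE [11], but here the observer matrix depends on the state. Without PE there is no exponential stability margin to absorb that dependence, so the usual linearization argument does not apply. The contributions of this paper, under Assumptions 1 and 2 below, are as follows.

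- **i)** We give a necessary and sufficient condition for convergence that involves only the target (Theorem 1). The localization error is always asymptotic to a solution of a linear system defined by the target, whether or not it converges. Collisions and singularities of the aircraft model occur only for a null set of initial states (Proposition 1).
- **ii)** We show that the hypothesis of [1] is equivalent to PE of the target. In that case all solutions share one exponential rate, and we find the exact order of the worst-case settling time (Theorem 2).
- **iii)** For maneuvers whose linear part is bounded with bounded inverse, generic nominal formations need neither excitation nor perturbation. For unlocalizable formations with no flat redrawing (Section 3.4), one integral of the maneuver decides convergence (Theorem 3).

Section 2 sets up the problem, Section 3 states the results, and Section 4 works out an example. Section 5 concludes, and the appendices contain the proofs.

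## 2. PROBLEM DESCRIPTION

### 2.1. Preliminaries

Consider $n$ UAVs with positions $p_i\in\mathbb R^d$, $d\in\{2,3\}$, on a fixed undirected graph with neighbor sets $\mathcal N_i$. There are $n_f\ge1$ followers, and the other UAVs are leaders. Put $N=dn_f$. Orient the edges that have at least one follower endpoint, and number them $k=1,\dots,m$.

For an edge $k=(i,j)$ and a stacked vector $y$, write $y_{[k]}=y_j-y_i$. A follower vector $y\in\mathbb R^N$ is extended by zero on the leaders. Define $H$ by $Hy=\operatorname{col}(y_{[1]},\dots,y_{[m]})$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $c$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on the graph, weights, gains and target. The notation $a\asymp b$ means $b/c\le a\le cb$.

### 2.2. Affine Formation Control

Fix a nominal configuration $r\in\mathbb R^{dn}$ and symmetric real edge weights $\varpi_{ij}$. The target is
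$$p_i^*(t)=A(t)r_i+b(t),\qquad A(t)\text{ invertible}.$$
Let $\Omega=H^T\operatorname{diag}(\varpi_kI_d)H$ be the follower block of the stress matrix.

**Assumption 1.** Every follower $i$ satisfies $\sum_{j\in\mathcal N_i}\varpi_{ij}(r_i-r_j)=0$, and $\Omega\succ0$.

These are the standard consequences of the affine localizability assumption in [1, 3]. For every nonzero $y\in\mathbb R^N$ they give
$$\sum_k\varpi_k\,y_{[k]}r_{[k]}^T=0,\qquad \sum_k\varpi_k|y_{[k]}|^2>0. \tag{1}$$
In particular, $H$ is injective.

### 2.3. Problem Formulation

Let $e_k=p_{[k]}$, $g_k=e_k/|e_k|$, $\pi_k=I-g_kg_k^T$ and $\Pi=\operatorname{diag}(\pi_k)$. A star marks the same quantities evaluated at $p^*(t)$. The follower blocks of the actual and desired bearing Laplacians are
$$L=H^T\Pi H,\qquad L^*(t)=C(t)^TC(t),\qquad\text{where } C(t)=\Pi^*(t)H.$$
A positive semidefinite matrix function $M(t)$ is *PE* if there are $T,\alpha>0$ with $\int_t^{t+T}M\succeq\alpha I$ for all $t\ge0$.

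**Assumption 2.** The functions $A,b$ are $C^2$, the leaders satisfy $p_i=p_i^*$, and $0<\underline e\le|e_k^*(t)|\le\bar e$ for all $k$ and $t\ge0$.

The main theorem of [1] asks only for twice differentiability and $|e_k^*(t)|>0$; a uniform lower bound appears in its collision-avoidance proposition. Unlike [1], we do not require $p^*$ to be bounded or the leaders to have constant speed.

**Problem 1.** Characterize the targets for which the SLAFT scheme drives the localization and tracking errors to zero, without any hypothesis on the closed-loop trajectory.

## 3. Main Results

### 3.1. The Fixed-wing UAV Model and the SLAFT scheme

We use the guidance model of [1],
$$\dot p_i=v_ih_i,\qquad \dot h_i=\omega_i\times h_i,\qquad \dot v_i=\tau_i, \tag{2}$$
with speed $v_i>0$, unit heading $h_i$ and inputs $\tau_i,\omega_i$. For $d=2$ the motion lies in a horizontal plane. With $\hat p_j=p_j$ for the leaders and gains $k_\delta,k_p,k_v>0$, follower $i$ applies
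$$\begin{aligned}
\dot{\hat p}_i&=\dot p_i-k_\delta\sum_{j\in\mathcal N_i}\pi_{ij}(\hat p_i-\hat p_j),\\
f_i&=\sum_{j\in\mathcal N_i}\varpi_{ij}\big[k_p(\hat p_i-\hat p_j)+k_v(\dot p_i-\dot p_j)\big],\\
\tau_i&=h_i^T(\ddot p_i^*-f_i),\qquad \omega_i=v_i^{-1}h_i\times(\ddot p_i^*-f_i).
\end{aligned} \tag{3}$$
This gives $\ddot p_i=\ddot p_i^*-f_i$.

**Remark 1.** In [1], the feedforward enters only through $\omega_i$, as a vector $\aleph_i$ with $\aleph_i\times h_i=\ddot p_i^*/v_i$. Such a vector exists only when $h_i^T\ddot p_i^*=0$, and the two laws then produce the same motion. The error system (4) below is the one analyzed in [1], up to a linear change of coordinates.

Stack the follower errors as
$$\delta=\hat p_f-p_f,\qquad \tilde p=p_f-p_f^*,\qquad \eta=\tilde p+\delta,\qquad w=\dot{\tilde p}.$$
Then $e_k=e_k^*+\eta_{[k]}-\delta_{[k]}$. By Assumption 1 and $\pi_ke_k=0$, the state $x=(\delta,\eta,w)$ satisfies
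$$\dot\delta=-k_\delta L\delta,\qquad \dot\eta=w-k_\delta L\delta,\qquad \dot w=-k_p\Omega\eta-k_v\Omega w. \tag{4}$$

A *solution* of (4) is an absolutely continuous function that satisfies it almost everywhere. At times when $e_k=0$, we allow $\pi_k$ to be any symmetric matrix with $0\preceq\pi_k\preceq I$, chosen measurably in time. This includes all Filippov solutions. The right-hand side grows at most linearly, so a solution defined for all future time exists from every initial state.

### 3.2. The exact convergence condition

Consider the linear system
$$\dot\xi=-k_\delta L^*(t)\xi, \tag{5}$$
with transition matrix $\Phi(t,s)$. Call the target **informative** if every solution of (5) tends to zero.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for all positive gains.*

*(i) Every solution of (4) is bounded and satisfies $\eta,w\to0$. There is a solution $\xi$ of (5) with $\delta-\xi\to0$ and $\tilde p+\xi\to0$. Moreover, for all $s\ge0$,*
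$$\sup_{t\ge s}|\delta(t)-\Phi(t,s)\delta(s)|\le c|x(s)|^2. \tag{6}$$

*(ii) Every solution of (4) tends to zero if and only if the target is informative. This property does not depend on the gains.*

*(iii) If the target is not informative, there is a proper subspace $\mathcal S\subset\mathbb R^N$ such that every solution tending to zero satisfies $\operatorname{dist}(\delta(0),\mathcal S)\le c|x(0)|^2$. The initial states of such solutions therefore fill at most a fraction $O(\rho)$ of the ball $|x(0)|\le\rho$.*

*Proof.* See Appendix A. ∎

**Remark 2.** The identity $|\pi_k^*g_k|=|\pi_kg_k^*|$ is used in [4, 7] to transfer excitation from desired to actual bearings, and we use it too. The additional observation here is that the component of each observer correction along the desired bearing is quadratic in signals of finite energy. It is therefore integrable, which makes the comparison with (5) valid without any excitation.

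To return to the aircraft, call a state *singular* if a follower coincides with another UAV or has zero horizontal velocity. The second case covers both zero speed and vertical flight, where the heading angle is undefined.

**Proposition 1.** *Under Assumptions 1 and 2, for Lebesgue-almost every $x(0)$, the solution of (4) is unique and is never singular.*

*Proof.* See Appendix B. ∎

Such a solution gives a classical solution of (2)–(3), with $v_i=|\dot p_i|$ and $h_i=\dot p_i/v_i$. Hence *the aircraft localize themselves and track the target from almost every initial state if and only if the target is informative*.

### 3.3. Persistent excitation and the settling time

**Theorem 2.** *Under Assumptions 1 and 2, the following are equivalent:*

- *(a) $L^*$ is PE;*
- *(b) $L$ is PE along some solution of (4);*
- *(c) $L$ is PE along every solution of (4);*
- *(d) the origin of (4) is locally uniformly asymptotically stable.*

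*If they hold, there is $\gamma>0$ such that every solution satisfies*
$$|x(t)|\le c|x(s)|\exp\big(c|x(s)|^2-\gamma(t-s)\big),\qquad t\ge s. \tag{7}$$
*Whether or not they hold, every solution with $\eta(0)=w(0)=0$ satisfies*
$$|\delta(t)|^2\ge|\delta(0)|^2-2k_\delta m\bar e^{\,2}t. \tag{8}$$
*Finally, let $T(R,\varepsilon)$ be the least time after which all solutions with $|x(0)|\le R$ remain in $|x|\le\varepsilon$. Under (a),*
$$T(R,\varepsilon)\asymp R^2+\ln(1/\varepsilon)\qquad(R\ge1,\ 0<\varepsilon\le1/2).$$

*Proof.* See Appendix C. ∎

**Remark 3.** By (8), no choice of gains makes the scheme globally exponentially stable with an overshoot constant independent of the initial state. A similar gap between uniform asymptotic and global exponential stability is known in adaptive control [12].

### 3.4. An explicit test for affine maneuvers

The space of *redrawings* of the nominal formation is
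$$K=\{\kappa\in\mathbb R^N:\ \kappa_{[k]}\in\mathbb R\,r_{[k]}\text{ for all }k\}.$$
Thus $K=\{0\}$ means that the nominal formation is bearing localizable. A redrawing $\kappa\ne0$ is *flat* if its components $\kappa_i$ all lie in one proper linear subspace of $\mathbb R^d$.

Write $B^\circ=B-\frac1d(\operatorname{tr}B)I$ for the traceless part of a matrix. Define
$$B(t,s)=A(t+s)^{-1}A(t),\qquad \mathcal Q=\int_0^\infty\!\!\int_0^1\|B(t,s)^\circ\|^2\,ds\,dt.$$
This integral accumulates rotation and shear. Translation and uniform scaling contribute nothing to it.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $A$ and $A^{-1}$ be bounded.*

*(i) If $K=\{0\}$, then $L^*$ is uniformly positive definite, so (7) holds. Moreover, there is a proper algebraic set $\mathcal Z\subset\mathbb R^{dn}$, depending only on the graph and the leader set, such that Assumption 1 and $r\notin\mathcal Z$ imply $K=\{0\}$.*

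*(ii) If $K\ne\{0\}$ and $\mathcal Q<\infty$, the target is not informative.*

*(iii) If $K\ne\{0\}$ and no redrawing is flat, the target is informative if and only if $\mathcal Q=\infty$.*

*Proof.* See Appendix D. ∎

By *generic* we mean $r\notin\mathcal Z$. Part (i) shows that, for these maneuvers, a localizable target is tracked without the perturbation proposed in [1].

**Remark 4.** No redrawing is flat if the vectors $r_{[k]}$ are pairwise nonparallel and, when $d=3$, no four lie in a common plane through the origin. Indeed, let $\kappa\ne0$ satisfy $\kappa_{[k]}=\lambda_kr_{[k]}$. By (1), $\sum_k\varpi_k\lambda_kr_{[k]}r_{[k]}^T=0$, and the coefficients $\varpi_k\lambda_k$ are not all zero. If $\kappa$ were flat, at most three $\lambda_k$ would be nonzero. This is impossible, since the outer products of at most three pairwise nonparallel vectors are linearly independent.

## 4. EXAMPLE

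Place four leaders at the vertices $r_1,\dots,r_4$ of a tetrahedron with $\sum r_i=0$, and four followers at $r_{4+i}=r_i/2$. Join each pair of followers with weight $1$, follower $4+i$ to leader $i$ with weight $4$, and each pair of leaders with weight $-1/2$. Every vertex is in equilibrium and $\Omega\succeq4I$, so Assumption 1 holds.

The follower triangles force every redrawing to have the form $\kappa_{4+i}=\lambda r_i+\kappa_0$. The edges to the leaders force $\kappa_0\in\mathbb Rr_i$ for each $i$, so $\kappa_0=0$. Hence $K$ is one-dimensional and contains no flat redrawing. The target is not bearing localizable at any instant.

Let $A(t)$ be the rotation by $\theta(t)$ about the vertical axis, and let $b(t)$ be any $C^2$ path. Put $\phi=\theta(t+s)-\theta(t)$. Then $\|B(t,s)^\circ\|\asymp|\phi|$ whenever $|\phi|\le2$, and Theorems 1 and 3 give two sharp thresholds.

- **A slowing turn.** Let $\theta=(1+t)^a$ with $0<a<1$. Then $\int_0^1\phi^2ds\asymp(1+t)^{2a-2}$. All solutions tend to zero exactly when $a\ge1/2$.
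- **A fading oscillation.** Let $\theta=(1+t)^{-a}\sin t$ with $a>0$. Then $\int_0^1\phi^2ds\asymp(1+t)^{-2a}$ for large $t$. All solutions tend to zero exactly when $a\le1/2$.

In both families $\dot\theta\to0$. For a unit vector $\xi\in\ker L^*(t)$ and fixed $T$, the integral $\int_t^{t+T}|C(\sigma)\xi|^2d\sigma$ therefore tends to zero, so $L^*$ is not PE. By Theorem 2, the hypothesis of [1] fails along every solution. In the second family with $a\le1/2$, the errors vanish even though the desired shape converges to a fixed unlocalizable one.

## 5. CONCLUSIONS

Under Assumptions 1 and 2, the SLAFT scheme converges exactly when a linear system defined by the target does. Persistent excitation characterizes the stronger property of uniform asymptotic stability. For maneuvers with bounded $A$ and $A^{-1}$, the condition is automatic for generic formations and explicit when no redrawing is flat. With flat redrawings, Theorem 1 remains exact, but we have proved only that $\mathcal Q=\infty$ is necessary. Proposition 1 gives neither a prescribed safety distance nor a minimum airspeed. Enforcing those constraints, and treating measurement noise, are left open.

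## A. The proof of Theorem 1

Three lemmas are needed. Along a solution, put
$$X=(\eta,w),\qquad z_k=\pi_k\delta_{[k]},\qquad q_k=\big(\delta_{[k]}^T\pi_k\delta_{[k]}\big)^{1/2},$$
and let $q^2=\sum_kq_k^2$ and $D=(|X|^2+q^2)^{1/2}$. The relations $\pi_ke_k=0$ and $|z_k|\le q_k$ hold at collisions as well. Also, $\dot\delta=-k_\delta H^Tz$.

**Lemma 1.** *There is a positive definite quadratic form $V(x)$ with $\dot V\le-D^2$ along every solution. Moreover, $|\dot x|\le cD$ and $X\to0$.*

*Proof.* We have $\frac d{dt}|\delta|^2=-2k_\delta q^2$ and $|\dot\delta|\le cq$. Also,
$$\dot X=FX+(\dot\delta,0),\qquad F=\begin{bmatrix}0&I\\-k_p\Omega&-k_v\Omega\end{bmatrix},$$
which gives $|\dot x|\le cD$.

The eigenvalues of $F$ are the roots of $s^2+k_v\lambda s+k_p\lambda$, where $\lambda>0$ runs over the eigenvalues of $\Omega$. Hence $F$ is Hurwitz. Choose $G\succ0$ with $F^TG+GF=-2I$. Then, for some $c_1>0$,
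$$\tfrac d{dt}X^TGX\le-2|X|^2+c|X|q\le-|X|^2+c_1q^2.$$
The form $V=X^TGX+\frac{1+c_1}{2k_\delta}|\delta|^2$ therefore satisfies $\dot V\le-D^2$. It follows that $X,\dot X\in L^2$, so $X\to0$. ∎

**Lemma 2.** *Every solution satisfies*
$$\dot\delta=-k_\delta L^*\delta+k_\delta C^Tu+\psi,\qquad |u|\le c|x|D,\qquad|\psi|\le cD^2, \tag{9}$$
*and $|C\delta|\le c(1+|x|)D$.*

*Proof.* Define
$$u=\Pi^*(H\delta-z),\qquad \psi=-k_\delta H^T(I-\Pi^*)z.$$
Then $\Pi^*z=C\delta-u$, so $H^T\Pi^*z=C^T(C\delta-u)$. This gives the equation in (9).

Since $e_k^*=e_k+\delta_{[k]}-\eta_{[k]}$ and $\pi_ke_k=0$,
$$e_k^{*T}z_k=q_k^2-\eta_{[k]}^Tz_k. \tag{10}$$
Hence $|(I-\pi_k^*)z_k|\le(q_k^2+|\eta_{[k]}|q_k)/\underline e$, which bounds $\psi$.

To bound $u$, first suppose $e_k\ne0$. Then $u_k=(g_k^T\delta_{[k]})\,\pi_k^*g_k$, and
$$|\pi_k^*g_k|=|\pi_kg_k^*|=\frac{|z_k-\pi_k\eta_{[k]}|}{|e_k^*|}\le\frac{q_k+|\eta_{[k]}|}{\underline e}.$$
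If instead $e_k=0$, then $\delta_{[k]}=e_k^*+\eta_{[k]}$. In that case $u_k=\pi_k^*(\eta_{[k]}-z_k)$ and $\underline e\le|\delta_{[k]}|+|\eta_{[k]}|$. Both cases give
$$|u_k|\le\underline e^{-1}\big(|\delta_{[k]}|+|\eta_{[k]}|\big)\big(q_k+|\eta_{[k]}|\big)\le c|x|D.$$
The last claim follows from $C\delta=\Pi^*z+u$. ∎

The next lemma is a standard energy estimate for gradient flows; compare [13].

**Lemma 3.** *If $\dot y=-k_\delta L^*y+k_\delta C^Tu+\psi$ and $y(s)=0$, then for $t\ge s$,*
$$|y(t)|\le\sqrt{k_\delta/2}\,\|u\|_{L^2(s,t)}+\|\psi\|_{L^1(s,t)}.$$

*Proof.* By linearity, the two inputs can be treated separately. If $\psi=0$, then
$$\tfrac d{dt}|y|^2=-2k_\delta|Cy|^2+2k_\delta u^TCy\le\tfrac{k_\delta}2|u|^2.$$
If $u=0$, use variation of constants and $\|\Phi(t,\sigma)\|\le1$ for $t\ge\sigma$. ∎

***Proof of Theorem 1.***

*(i)* Lemma 1 gives boundedness and $X\to0$. It also gives $|x(t)|\le c|x(s)|$ for $t\ge s$, and
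$$E(s):=\int_s^\infty D^2\le c|x(s)|^2.$$
Let $\xi_s(t)=\Phi(t,s)\delta(s)$. Applying Lemmas 2 and 3 to $\delta-\xi_s$ yields
$$\sup_{t\ge s}|\delta(t)-\xi_s(t)|\le\epsilon(s):=c\big(|x(s)|\sqrt{E(s)}+E(s)\big).$$
This proves (6). Also, $\epsilon(s)\to0$ because $E(s)\to0$.

On the $N$-dimensional solution space of (5), the formula $\nu(\xi)=\lim_{t\to\infty}|\xi(t)|$ defines a seminorm, since $|\xi|$ is nonincreasing. We have $\nu(\xi_s-\xi_{s'})\le\epsilon(s)+\epsilon(s')$. The quotient by the null space of $\nu$ is finite-dimensional, hence complete. So some solution $\xi$ satisfies $\nu(\xi_s-\xi)\to0$. For every $s$,
$$\limsup_{t\to\infty}|\delta(t)-\xi(t)|\le\epsilon(s)+\nu(\xi_s-\xi).$$
Letting $s\to\infty$ gives $\delta-\xi\to0$. Then $\tilde p+\xi=\eta-(\delta-\xi)\to0$.

*(iii)* Identify solutions of (5) with their values at time zero, and let $\mathcal S$ be the null space of $\nu$. It is proper because the target is not informative. Equivalence of norms on $\mathbb R^N/\mathcal S$ gives $\operatorname{dist}(\cdot,\mathcal S)\le c\nu$. If $\delta\to0$, then (6) gives $\nu(\delta(0))\le c|x(0)|^2$, which is the stated inequality. Within the ball of radius $\rho$, these initial states lie in a slab of width $O(\rho^2)$.

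*(ii)* Sufficiency follows from (i), and necessity from (iii). It remains to show independence of $k_\delta$. Suppose the target is informative for $k_\delta$, and let $\dot\xi=-k'L^*\xi$ with $k'>0$. Then $C\xi\in L^2$, since $\frac d{dt}|\xi|^2=-2k'|C\xi|^2$. Write
$$\dot\xi=-k_\delta L^*\xi+k_\delta C^Tu,\qquad u=(1-k'/k_\delta)C\xi.$$
Lemma 3, applied to $\xi-\Phi(\cdot,s)\xi(s)$, gives $\limsup|\xi|\le c\|u\|_{L^2(s,\infty)}$ for every $s$. Hence $\xi\to0$. ∎

## B. The proof of Proposition 1

We use the volume argument by which flows avoid sets of codimension two; compare [14].

The singular set $\Sigma(t)$ is a finite union of sets $\{x:\ell x=\chi(t)\}$. Each $\ell$ is a constant linear map onto $\mathbb R^2$ or $\mathbb R^3$, and each $\chi$ is $C^1$. In particular, $\Sigma(0)$ is null.

Off the singular set, the vector field is $C^1$. In the coordinates $(\delta,\tilde p,w)$, the matrix $L$ depends only on $(t,\tilde p)$, and $\dot{\tilde p}=w$. The divergence is therefore
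$$-k_\delta\operatorname{tr}L-k_v\operatorname{tr}\Omega\ge-c.$$

For $x_0\notin\Sigma(0)$, let $[0,\vartheta(x_0))$ be the maximal interval on which the classical solution exists and is nonsingular. The solution is unique on this interval, and Lemma 1 bounds both $x$ and $\dot x$. So if $\vartheta<\infty$, the solution tends to a point of $\Sigma(\vartheta)$. On the open set $\{\vartheta>t\}$, the time-$t$ flow is a diffeomorphism onto its image. By Liouville's formula, its Jacobian is at least $e^{-ct}$.

Fix $R,T>0$, and let constants now also depend on them. For an integer $M\ge T$, put $\Delta=T/M$ and
$$Z_j=\{x_0:\ |x_0|\le R,\ j\Delta<\vartheta(x_0)\le(j+1)\Delta\},\qquad 0\le j<M.$$
At time $j\Delta$, a solution starting in $Z_j$ satisfies $|x|\le c$. It also satisfies $|\ell x-\chi(j\Delta)|\le c\Delta$ for one of the pairs $(\ell,\chi)$. The set of such states has volume at most $c\Delta^2$.

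By the Jacobian bound, each $Z_j$ has volume at most $c\Delta^2$. Hence $\{|x_0|\le R,\ \vartheta\le T\}$ has volume at most $cM\Delta^2$, which tends to zero as $M\to\infty$. A countable union over $R$ and $T$ completes the proof. ∎

## C. The proof of Theorem 2

*Step 1: (a) implies (7), and hence (d).* Let $T,\alpha$ be PE constants for $L^*$, and write $V(t)=V(x(t))$. Put
$$J=\int_t^{t+T}D^2\le V(t)-V(t+T).$$
Since $|\dot x|\le cD$, we have $|x(\sigma)-x(t)|^2\le cJ$ on $[t,t+T]$. Together with $\int_t^{t+T}|X|^2\le J$, this gives $|X(t)|^2\le cJ$. By Lemma 2,
$$\alpha|\delta(t)|^2\le\int_t^{t+T}|C(\sigma)\delta(t)|^2d\sigma\le2\int_t^{t+T}|C(\sigma)\delta(\sigma)|^2d\sigma+cJ\le c(1+V(t))J. \tag{11}$$
Thus, for some $\mu\in(0,1)$ independent of the solution,
$$V(t+T)\le V(t)\Big(1-\frac{\mu}{1+V(t)}\Big).$$
Using $1-a\le e^{-a}$, we obtain
$$V(t+T)e^{V(t+T)}\le e^{-\mu}V(t)e^{V(t)}.$$
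Iterating, and using that $V$ is nonincreasing, gives (7) with $\gamma=\mu/(2T)$.

*Step 2: (a), (b) and (c) are equivalent.* If $x\to0$, then $L-L^*\to0$ by Assumption 2. In that case $L$ is PE if and only if $L^*$ is, because the window can be enlarged to cover any initial interval. With Step 1, this shows that (a) implies (c). Clearly (c) implies (b).

Under (b), repeat (11) with $\Pi^{1/2}H$ in place of $C$, using $|\Pi^{1/2}H\delta|=q\le D$. This bounds $|\delta(t)|^2$ by a fixed multiple of $\int_t^{t+T}D^2$, which tends to zero. So $x\to0$, and (a) follows.

*Step 3: (d) implies (a).* Choose $\rho>0$ within the uniform region of attraction, with $c\rho\le1/4$ for the constant in (6). Choose $T$ such that $|x(s)|\le\rho$ implies $|x(s+T)|\le\rho/4$ for all $s$.

Let $\xi_0$ be a unit vector and start from $x(s)=(\rho\xi_0,0,0)$. Then (6) gives $|\Phi(s+T,s)\xi_0|\le1/2$. The function $y=\xi_0-\Phi(\cdot,s)\xi_0$ satisfies the equation of Lemma 3 with $u=C\xi_0$ and $\psi=0$. Since $|y(s+T)|\ge1/2$,
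$$\int_s^{s+T}|C\xi_0|^2\ge\frac1{2k_\delta}.$$

*Step 4: the lower bound (8).* Let $U=|\eta|^2+w^T(k_p\Omega)^{-1}w$. From (4),
$$\dot U=-2k_\delta\sum_k\eta_{[k]}^Tz_k-\frac{2k_v}{k_p}|w|^2.$$
By (10), $\eta_{[k]}^Tz_k\ge q_k^2-\bar eq_k\ge(q_k^2-\bar e^{\,2})/2$. Therefore $\dot U\le k_\delta(m\bar e^{\,2}-q^2)$, and
$$\tfrac d{dt}\big(|\delta|^2-2U\big)\ge-2k_\delta m\bar e^{\,2}.$$
Since $U(0)=0$ and $U\ge0$, this proves (8).

*Step 5: the settling time.* The upper bound follows from (7). For the lower bound, start with $|\delta(0)|=R$ and $X(0)=0$. Then (8) gives $T(R,\varepsilon)\ge3R^2/(8k_\delta m\bar e^{\,2})$. Also $|\delta(t)|\ge Re^{-k_\delta\|H\|^2t}$, so $T(R,\varepsilon)\ge\ln(1/\varepsilon)/(k_\delta\|H\|^2)$. Averaging these two bounds completes the proof. ∎

## D. The proof of Theorem 3

Put $\mathbf A(t)=I_{n_f}\otimes A(t)$. Let $P(t)$ be the orthogonal projector onto $(\mathbf A(t)K)^\perp$. Since $A$ and $A^{-1}$ are bounded,
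$$|C(t)\xi|^2=\sum_k\operatorname{dist}(\xi_{[k]},\mathbb RAr_{[k]})^2\asymp\sum_k\operatorname{dist}(A^{-1}\xi_{[k]},\mathbb Rr_{[k]})^2.$$
The last sum is a fixed positive semidefinite form in $\mathbf A^{-1}\xi$, with null space $K$. Hence, uniformly in $t$,
$$|C(t)\xi|\asymp\operatorname{dist}(\mathbf A(t)^{-1}\xi,K)\asymp|P(t)\xi|. \tag{12}$$

*(i)* The first claim follows from (12) and Theorem 2. For the second, we adapt the second-order stress test of rigidity theory [15].

Define the linear map
$$\mathcal M(r):\ \kappa\mapsto\big(\kappa_{[k]}r_{[k]}^T-r_{[k]}\kappa_{[k]}^T\big)_k.$$
It depends linearly on $r$, and its kernel is $K$ because every $r_{[k]}$ is nonzero. Let $\mathcal Z$ be the proper algebraic set where its rank is below the maximum over $\mathbb R^{dn}$. Near $r\notin\mathcal Z$ the rank is constant, so the orthogonal projector onto the kernel is smooth.

Take $\kappa\in K$ and a skew-symmetric $d\times d$ matrix $S$, and set $y=(I\otimes S)\kappa$. Displace the followers of $r$ by $\sigma y$. For small $\sigma$, there is a smooth curve $\kappa(\sigma)\in\ker\mathcal M(r+\sigma y)$ with $\kappa(0)=\kappa$. Its edge differences are parallel to the displaced edges, so
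$$\kappa(\sigma)_{[k]}^TS\,(r_{[k]}+\sigma y_{[k]})=0.$$
Differentiating at $\sigma=0$ gives
$$\kappa'(0)_{[k]}^TSr_{[k]}=|y_{[k]}|^2.$$
Multiply by $\varpi_k$ and sum over $k$. The left side vanishes by the first relation in (1), so $y=0$ by the second. Since $S$ is arbitrary and $d\ge2$, we conclude that $\kappa=0$.

*(ii)* Let $\xi=\mathbf A(t)\kappa$ with $\kappa\in K$. Scalar matrices preserve $K$, so (12) gives
$$|P(t+s)\xi|\le c\operatorname{dist}\big((I\otimes B(t,s))\kappa,K\big)\le c\|B(t,s)^\circ\|\,|\xi|.$$
Orthogonal projectors $P,P'$ of equal rank satisfy $\|P'-P\|=\|P'(I-P)\|$. Since $\mathcal Q<\infty$, the function $\Gamma(t,s)=\|P(t+s)-P(t)\|$ is therefore square integrable on $[0,\infty)\times[0,1]$.

Put $\bar P(t)=\int_0^1P(t+s)\,ds$, so that $\dot{\bar P}(t)=P(t+1)-P(t)$. Then
$$\|\bar P-P\|\le\int_0^1\Gamma(t,s)\,ds,\qquad \|\dot{\bar P}\|\le\int_0^1\big[\Gamma(t,s)+\Gamma(t+s,1-s)\big]ds.$$
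Hence $\beta=\|\bar P-P\|+\|\dot{\bar P}\|$ belongs to $L^2$.

Let $\xi$ solve (5), with $\xi(t_0)$ a unit vector in $\mathbf A(t_0)K$. For $t\ge t_0$ we have
$$|\xi|\le1,\qquad |\bar P\xi|\le c|C\xi|+\beta,\qquad\|\bar P^2-P\|\le2\beta,\qquad PL^*=L^*.$$
The function $W=|\bar P\xi|^2$ thus satisfies
$$\begin{aligned}
\dot W&=2(\bar P\xi)^T\dot{\bar P}\xi-2k_\delta(\bar P^2\xi)^TL^*\xi\\
&\le-2k_\delta|C\xi|^2+c\beta|C\xi|+2\beta^2\le-k_\delta|C\xi|^2+c\beta^2.
\end{aligned}$$
Since $W\ge0$ and $W(t_0)\le\beta(t_0)^2$,
$$1-\lim_{t\to\infty}|\xi(t)|^2=2k_\delta\int_{t_0}^\infty|C\xi|^2\le2\beta(t_0)^2+c\int_{t_0}^\infty\beta^2.$$
Because $\beta\in L^2$, the right side is below $1$ for a suitable $t_0$. The corresponding solution does not tend to zero.

*(iii)* Necessity is part (ii). For sufficiency, we first show that
$$\|B^\circ\|\,|\kappa|\le c\operatorname{dist}\big((I\otimes B)\kappa,K\big)\qquad\text{for all }\kappa\in K,\ B\in\mathbb R^{d\times d}. \tag{13}$$
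The right side is unchanged when $B$ is replaced by $B^\circ$. By homogeneity and compactness, it is enough to exclude $(I\otimes B)\kappa\in K$ for $\kappa\in K\setminus\{0\}$ and traceless $B\ne0$.

Suppose such a pair exists. Then every nonzero $\kappa_{[k]}$ is an eigenvector of $B$, and there is at least one because $H$ is injective. Let $\mathcal U$ be the eigenspace containing it. This subspace is proper, since $B$ is not scalar. Choose a linear map $Y$ with range $\mathcal U$ that is the identity on $\mathcal U$ and zero on the other real eigenspaces. Each edge difference of $(I\otimes Y)\kappa$ is either $0$ or $\kappa_{[k]}$, and at least one is nonzero. So $(I\otimes Y)\kappa$ is a flat redrawing. This contradiction proves (13).

Now let $\xi$ solve (5). Then $C\xi\in L^2$ and $\dot\xi\in L^2$. Decompose
$$\mathbf A(t)^{-1}\xi(t)=\kappa(t)+\zeta(t),\qquad\kappa(t)\in K,\quad\zeta(t)\in K^\perp.$$
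By (12), $\zeta\in L^2$. The definition of $B(t,s)$ gives
$$(I\otimes B(t,s))\big(\kappa(t)+\zeta(t)\big)=\kappa(t+s)+\zeta(t+s)+\mathbf A(t+s)^{-1}\big(\xi(t)-\xi(t+s)\big).$$
Apply (13) to $\kappa(t)$, and use the boundedness of $A$, $A^{-1}$ and $B$. This yields
$$\|B(t,s)^\circ\|\,|\xi(t)|\le c\big(|\zeta(t)|+|\zeta(t+s)|+|\xi(t+s)-\xi(t)|\big).$$
The right side is square integrable on $[0,\infty)\times[0,1]$, because $\zeta,\dot\xi\in L^2$. If $\xi\not\to0$, the nonincreasing function $|\xi|$ has a positive lower bound, and so $\mathcal Q<\infty$. Thus $\mathcal Q=\infty$ makes the target informative. ∎
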